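# An elementary existence proof for strongly pseudomonotone equilibrium problems on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** An et al. (2025) proved that a strongly pseudomonotone equilibrium problem on a nonempty closed convex subset of a Hadamard manifold has exactly one solution, provided that the bifunction is upper semicontinuous in its first argument and convex and lower semicontinuous in its second. We give a short, self-contained proof under the same hypotheses. It uses only compactness and convexity along geodesics, and it needs no fixed point theorem, KKM lemma, Helly theorem or subgradient. As a supplement, we derive from a single inequality the linear convergence of the modified projection method, under a Lipschitz-type condition and with suitable step sizes, and its finite termination under an additional conditioning assumption.

**Keywords** Equilibrium problems · Hadamard manifolds · Strong pseudomonotonicity · Elementary proof · Finite convergence

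**Mathematics Subject Classification** 49J40 · 65K15 · 90C33

## 1 Introduction

Since the work of Blum and Oettli (1994), the equilibrium problem (EP) has served as a common format for minimization problems, variational inequalities and Nash games. Strongly pseudomonotone bifunctions form a convenient class, because under the usual convexity and semicontinuity assumptions they give a unique solution even on unbounded sets. For linear spaces, see Muu and Quy (2015) and Duc et al. (2016).

On Hadamard manifolds, EP was first studied by Colao et al. (2012), through a version of the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma. Wang et al. (2019) obtained existence results by passing to a variational inequality. An et al. (2025, Theorem 3.2) then proved existence and uniqueness in the strongly pseudomonotone case. Their proof uses a subgradient to verify a coercivity condition, and takes existence itself from Wang et al. (2019, Corollary 3.1). Related theorems in Hadamard spaces are due to Khatibzadeh and Mohebbi (2021) and Després and Pischke (2026). They combine a truncation to balls with the general KKM lemma, which has the strength of Brouwer's theorem.

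The work closest to ours concerns KKM maps with convex values. Granas and Lassonde (1991, 1995) showed that in linear spaces this case has an elementary proof; see also Lassonde (2015, Theorem 1). To intersect $n$ sets, they obtain $n$ auxiliary points by induction, form the convex hull of these points, and minimize on it the largest of the distances to the sets. Bento et al. (2021, Theorem 3.3) proved a convex-valued KKM lemma on Hadamard manifolds by a similar induction together with Helly's theorem, and applied it to EP.

The aim of this paper is to prove the theorem of An et al. directly. We borrow from Granas and Lassonde the idea of lowering a maximum of convex functions by a small step towards a point given by induction. The last step of the proof is the classical argument of Minty (1962). The simplification comes from running the induction on the functions
$$h_y=f(y,\cdot)+\beta d^2(y,\cdot),$$
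where $f$ is the bifunction and $\beta$ is its modulus. Such functions also occur in regularized Minty problems (Bigi and Passacantando 2017). They are already convex, so no KKM map, distance functions or second hull are needed, and one auxiliary point suffices. The sets $\{h_y\le 0\}$ are compact, so Helly's theorem, the truncation and the coercivity condition on $f$ are not needed either.

Section 2 fixes the notation and assumptions. Section 3 contains the theorem and its complete proof. Section 4 is a supplement on the modified projection method, and Section 5 concludes.

## 2 Preliminaries

Let $\mathcal M$ be a finite-dimensional Hadamard manifold with distance $d$. For $x,y\in\mathcal M$ and $t\in[0,1]$, we write
$$x\#_t y:=\exp_x(t\exp_x^{-1}y)$$
for the point of the geodesic from $x$ to $y$ at distance $t\,d(x,y)$ from $x$. A set is *convex* if it contains $x\#_t y$ whenever it contains $x$ and $y$. A real function $g$ on a convex set is *convex* if $g(x\#_t y)\le(1-t)g(x)+tg(y)$ for all $x,y,t$.

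We use two textbook facts (see Sakai 1996; Bačák 2014). Closed bounded subsets of $\mathcal M$ are compact, and
$$d^2(p,x\#_t y)\le(1-t)d^2(p,x)+t\,d^2(p,y)-t(1-t)d^2(x,y)\tag{1}$$
for all $p,x,y\in\mathcal M$ and $t\in[0,1]$. In particular, $d^2(p,\cdot)$ and closed balls are convex.

For a nonempty finite set $F$, let $[F]$ be the intersection of all closed convex sets containing $F$. It is closed and convex and lies in a ball, so it is compact.

Throughout, $\mathcal X\subset\mathcal M$ is nonempty, closed and convex, and $f:\mathcal X\times\mathcal X\to\mathbb R$ satisfies $f(x,x)=0$ for all $x\in\mathcal X$. The equilibrium problem is to find $x^*\in\mathcal X$ such that
$$f(x^*,y)\ge0\quad\text{for all }y\in\mathcal X.\tag{2}$$

**Definition 2.1** The bifunction $f$ is *strongly pseudomonotone with modulus* $\beta>0$ if, for all $x,y\in\mathcal X$,
$$f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le-\beta d^2(x,y).$$

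**Assumption (A):**

- (A1) $f(x,\cdot)$ is convex on $\mathcal X$ for every $x\in\mathcal X$.
- (A2) $f(x,\cdot)$ is lower semicontinuous on $\mathcal X$ for every $x\in\mathcal X$.
- (A3) $f(\cdot,y)$ is upper semicontinuous on $\mathcal X$ for every $y\in\mathcal X$.

## 3 Existence and uniqueness of the solution

The following is Theorem 3.2 of An et al. (2025).

**Theorem 3.1** *Let $f$ satisfy (A1)–(A3) and be strongly pseudomonotone with modulus $\beta$ on $\mathcal X$. Then EP (2) has exactly one solution.*

**Proof** For $x,y\in\mathcal X$, put
$$h_y(x):=f(y,x)+\beta d^2(y,x),\qquad C_y:=\{x\in\mathcal X: h_y(x)\le0\}.$$
Each $h_y$ is convex and lower semicontinuous, and $h_y(y)=0$. Strong pseudomonotonicity says that
$$f(x,y)\ge0\ \Longrightarrow\ h_y(x)\le0.\tag{3}$$

*Step 1. For every nonempty finite $F\subset\mathcal X$, some point of $[F]$ lies in all the sets $C_y$, $y\in F$.*

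We use induction on $|F|$. If $F=\{y\}$, take $y$. Otherwise, let $z$ minimize the lower semicontinuous function $\max_{y\in F}h_y$ on the compact set $[F]\subset\mathcal X$. Let $m$ be the minimum value, and suppose that $m>0$.

Choose $u\in F$ with $f(z,u)$ largest. The closed convex set $\{x\in\mathcal X:f(z,x)\le f(z,u)\}$ contains $F$, so it contains $z$. Thus $f(z,u)\ge f(z,z)=0$, and (3) gives $h_u(z)\le0$.

By induction, there is $w\in[F\setminus\{u\}]\subset[F]$ with $h_y(w)\le0$ for all $y\in F\setminus\{u\}$. By convexity,
$$h_u(z\#_t w)\le t\,h_u(w),\qquad h_y(z\#_t w)\le(1-t)m\quad(y\in F\setminus\{u\}).$$
For small $t>0$, both bounds are less than $m$. Since $z\#_t w\in[F]$, this contradicts the choice of $z$. Hence $m\le0$, and $z$ is the required point.

*Step 2. Each $C_y$ is compact.*

The set $C_y$ is closed. Let $c$ be the minimum of $f(y,\cdot)$ on the compact set $\{v\in\mathcal X:d(y,v)\le1\}$. If $x\in C_y$ and $r:=d(y,x)\ge1$, then
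$$c\le f(y,\,y\#_{1/r}x)\le\frac{f(y,x)}{r}\le-\beta r.$$
So $r\le-c/\beta$, and $C_y$ is bounded.

*Step 3. Conclusion.*

The sets $C_y$ are compact and have the finite intersection property, so they have a common point $x^*$. Fix $y\in\mathcal X$ and put $y_t=x^*\#_t y$ for $t\in(0,1]$. Since $x^*\in C_{y_t}$, we have $f(y_t,x^*)\le0$. Therefore
$$0=f(y_t,y_t)\le(1-t)f(y_t,x^*)+tf(y_t,y)\le tf(y_t,y).$$
By (A3), $f(x^*,y)\ge\limsup_{t\downarrow0}f(y_t,y)\ge0$. Thus $x^*$ solves (2).

If $\bar x$ also solves (2), then $f(\bar x,x^*)\ge0$. Hence $0\le f(x^*,\bar x)\le-\beta d^2(x^*,\bar x)$, and $\bar x=x^*$. □

Avoiding subgradients has a further benefit. The proof of An et al. (2025) takes a subgradient of $f(y_0,\cdot)$ at an arbitrarily fixed point of $\mathcal X$. Under (A1)–(A3), that point has to be chosen with care, as the next example shows.

**Example 3.1** Let $\mathcal M=\mathbb R$, $\mathcal X=[0,\infty)$ and $f(x,y)=\sqrt x-\sqrt y+x(y-x)$. Then (A1)–(A3) hold. Since $f(x,y)+f(y,x)=-(x-y)^2$, the bifunction is strongly pseudomonotone with modulus $1$. The unique solution is $x^*=2^{-2/3}$. However, no function $f(x,\cdot)$ has a subgradient at $0$.

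**Remark 3.1** The same proof works in every complete CAT(0) space. There (1) holds, and compactness can be replaced by the following known fact: a family of closed bounded convex sets with the finite intersection property has a common point (Alexander et al. 2019, "Helly's theorem"). Applied to sublevel sets, this fact shows that a real-valued convex lower semicontinuous function attains its minimum on any nonempty closed bounded convex set. This gives $z$ in Step 1 and $c$ in Step 2. Applied to the convex sets $C_y$, it gives $x^*$ in Step 3.

## 4 Linear and finite convergence of the modified projection method

In this section, $f$ satisfies the hypotheses of Theorem 3.1, and $x^*$ is the solution of (2). We also assume that, for some $L>0$,
$$f(x,y)+f(y,z)\ge f(x,z)-L\,d(x,y)\,d(y,z)\quad\text{for all }x,y,z\in\mathcal X.\tag{4}$$
Given $x_0\in\mathcal X$ and step sizes $\lambda_k>0$, the modified projection method is
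$$x_{k+1}=\operatorname*{argmin}_{y\in\mathcal X}\left\{\lambda_kf(x_k,y)+\tfrac12d^2(x_k,y)\right\}.\tag{5}$$

The estimates below are those of An et al. (2025). We obtain them from the standard three-point inequality for proximal steps (see Bačák 2014) instead of subdifferential calculus. As a result, their additional assumption that $f(x,\cdot)$ is convex on an open neighbourhood of $\mathcal X$ is not needed.

**Lemma 4.1** *Let $x\in\mathcal X$ and $\lambda>0$. The function $\varphi=2\lambda f(x,\cdot)+d^2(x,\cdot)$ has a unique minimizer $z$ on $\mathcal X$. With $r=d(x,x^*)$, $\rho=d(z,x^*)$ and $s=d(x,z)$, we have*

- (a) $\left(1+\lambda(2\beta-\lambda L^2)\right)\rho^2\le r^2$;
- (b) $\left(1-\lambda L^2/(2\beta)\right)s^2\le r^2-\rho^2$;
- (c) $-\lambda f(z,x^*)\le(1+\lambda L)s\rho$.

**Proof** The set $\{\varphi\le0\}$ contains $x$. It is compact by the argument of Step 2, with $1/(2\lambda)$ in place of $\beta$. So a minimizer $z$ exists. For $y\in\mathcal X$ and $t\in(0,1)$, (A1) and (1) give
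$$\varphi(z)\le\varphi(z\#_t y)\le(1-t)\varphi(z)+t\varphi(y)-t(1-t)d^2(z,y).$$
Subtracting $\varphi(z)$, dividing by $t$ and letting $t\downarrow0$, we get $\varphi(z)+d^2(z,y)\le\varphi(y)$. In particular, $z$ is unique. Taking $y=x^*$ and using (4), we obtain
$$-2\lambda f(z,x^*)+s^2+\rho^2\le r^2+2\lambda Ls\rho.\tag{6}$$

Since $f(x^*,z)\ge0$, we have $-f(z,x^*)\ge\beta\rho^2$. With this bound, (a) follows from (6) and $2\lambda Ls\rho\le s^2+\lambda^2L^2\rho^2$. Likewise, (b) follows from (6) and $2Ls\rho\le2\beta\rho^2+L^2s^2/(2\beta)$. Finally, (c) follows from (6) and $r\le s+\rho$. □

**Theorem 4.1** *Let $f$ satisfy (4) and the hypotheses of Theorem 3.1. Let $\{x_k\}$ be given by (5), with $0<a\le\lambda_k\le b<2\beta/L^2$ for all $k$.*

(i) *For all $k$, $d(x_{k+1},x^*)\le\alpha\,d(x_k,x^*)$, where $\alpha=\left(1+a(2\beta-bL^2)\right)^{-1/2}<1$.*

(ii) *Suppose also that there are $\gamma>0$ and $\theta\in(0,1]$ with $-f(x,x^*)\ge\gamma\,d(x,x^*)^\theta$ for all $x\in\mathcal X$. Then there is an integer $\ell\ge0$ such that $x_k=x^*$ for all $k\ge\ell+1$ and*
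$$\ell\le\frac{2\beta(1+aL)^2\,d(x_0,x^*)^{4-2\theta}}{(2\beta-bL^2)\,a^2\gamma^2}.$$

**Proof** Part (i) follows from Lemma 4.1(a). For (ii), put $r_k=d(x_k,x^*)$, which is nonincreasing by (i). We may assume that $r_0>0$. If $r_{k+1}>0$, then Lemma 4.1(c) gives
$$\gamma\le\left(\frac1a+L\right)d(x_k,x_{k+1})\,r_{k+1}^{1-\theta},\qquad\text{so}\qquad d(x_k,x_{k+1})\ge\delta:=\frac{a\gamma}{(1+aL)\,r_0^{1-\theta}}.$$
By Lemma 4.1(b), each such $k$ satisfies $r_k^2-r_{k+1}^2\ge\left(1-bL^2/(2\beta)\right)\delta^2$. These decreases sum to at most $r_0^2$, so the number $\ell$ of such $k$ obeys the stated bound. Since $r_k$ is nonincreasing, $r_k=0$ for all $k\ge\ell+1$. □

Part (i) gives the linear rate in Theorem 4.1 of An et al. (2025). Part (ii) contains their Theorem 4.3 and, for $\theta=1$, their Theorem 4.4.

## 5 Conclusions

Under (A1)–(A3), a strongly pseudomonotone equilibrium problem on a closed convex subset of a Hadamard manifold is uniquely solvable for elementary reasons. One induction and one growth estimate show that the sets $\{f(y,\cdot)+\beta d^2(y,\cdot)\le0\}$ have a common point, and this point is the solution. Under the Lipschitz-type condition and the step size bounds of Theorem 4.1, inequality (6) also gives the linear convergence of the modified projection method, and its finite termination when the conditioning assumption holds.

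## References

Alexander S, Kapovitch V, Petrunin A (2019) Alexandrov geometry: foundations. arXiv:1903.08539

An NT, Nguyen LV, Thu NT (2025) Existence and solution methods for strongly pseudomonotone equilibrium problems on Hadamard manifolds. Comput Appl Math 44:301

Bačák M (2014) Convex analysis and optimization in Hadamard spaces. De Gruyter, Berlin

Bento GC, Cruz Neto JX, Melo IDL (2021) Elements of convex geometry in Hadamard manifolds with application to equilibrium problems. arXiv:2107.02223. See also: Combinatorial convexity in Hadamard manifolds: existence for equilibrium problems. J Optim Theory Appl 195:1087–1105 (2022)

Bigi G, Passacantando M (2017) Auxiliary problem principles for equilibria. Optimization 66:1955–1972

Blum E, Oettli W (1994) From optimization and variational inequalities to equilibrium problems. Math Student 63:123–145

Colao V, López G, Marino G, Martín-Márquez V (2012) Equilibrium problems in Hadamard manifolds. J Math Anal Appl 388:61–77

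Després LM, Pischke N (2026) On strongly quasiconvex pseudomonotone equilibrium problems in Hadamard spaces. arXiv:2606.27563

Duc PM, Muu LD, Quy NV (2016) Solution-existence and algorithms with their convergence rate for strongly pseudomonotone equilibrium problems. Pacific J Optim 12:833–845

Granas A, Lassonde M (1991) Sur un principe géométrique en analyse convexe. Studia Math 101:1–18

Granas A, Lassonde M (1995) Some elementary general principles of convex analysis. Topol Methods Nonlinear Anal 5:23–37

Khatibzadeh H, Mohebbi V (2021) Monotone and pseudo-monotone equilibrium problems in Hadamard spaces. J Aust Math Soc 110:220–242

Lassonde M (2015) Convex KKM maps, monotone operators and Minty variational inequalities. arXiv:1503.06363

Minty GJ (1962) Monotone (nonlinear) operators in Hilbert space. Duke Math J 29:341–346

Muu LD, Quy NV (2015) On existence and solution methods for strongly pseudomonotone equilibrium problems. Vietnam J Math 43:229–238

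Sakai T (1996) Riemannian geometry. American Mathematical Society, Providence

Wang X, López G, Li C, Yao J-C (2019) Equilibrium problems on Riemannian manifolds with applications. J Math Anal Appl 473:866–891
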